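# Achieving Optimal Bias in Minibatch Metropolis–Hastings with a Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch Metropolis–Hastings (MH) decides whether to accept a proposal after reading a small part of the data. Known exact tests need bounds on the likelihood and cannot cap their batch size, while known tests with small batches rely on a normal approximation. We determine how small the error can be when every step reads at most $k$ data points. We propose PadéMH, a test that runs in $O(k)$ time and needs no bounds on the likelihood. Suppose that the log-likelihood increments have scale $L$ and that $k\gtrsim L^2$. Then PadéMH keeps half of the MH acceptance probability, and its error in detailed balance is $O(L^p/k^{p-1})$ under a $p$-th moment condition and $(L/k)^{\Omega(k)}$ for bounded increments. We prove lower bounds for all adaptive tests that match for every tail class, up to a constant factor in the batch size. Under a $p$-th moment condition, the optimal bias of the chain is $\Theta(\min\{1,L^p/(k^{p-1}\sqrt\gamma)\})$, where $\gamma$ is the spectral gap of MH. For small bounded increments we also find the optimal leading constant.

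## 1 Introduction

The MH algorithm turns a proposal mechanism into a Markov chain with a prescribed stationary law. In Bayesian learning this law is a posterior

$$\pi(\theta)\propto\pi_0(\theta)\exp\Big(\sum_{i=1}^n\ell_i(\theta)\Big),$$

where $\ell_i$ is the log-likelihood of data point $i$. A move $\theta\to\theta'$ drawn from a proposal density $q$ is accepted with probability $\alpha_{\rm MH}=\min\{1,e^{\Delta+b}\}$, where

$$a_i=n\big(\ell_i(\theta')-\ell_i(\theta)\big),\qquad \Delta=\frac1n\sum_{i=1}^n a_i,\qquad b=\log\frac{\pi_0(\theta')q(\theta',\theta)}{\pi_0(\theta)q(\theta,\theta')}.\tag{1}$$

The offset $b$ is cheap to compute, but $\Delta$ takes a full pass through the data. A minibatch test reads only some of the *increments* $a_i$. An unbiased estimate of $\Delta$ is not enough for this purpose, because the acceptance probability is nonlinear in $\Delta$ and must lie in $[0,1]$.

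**Table 1.** Minibatch MH tests for increments of scale $L$. Earlier approximate tests bound the additive error of an acceptance probability. For PadéMH, the error is that of the log ratio of the forward and reverse acceptance probabilities.

| Test | Data read per step | Needs no likelihood bounds | Error guarantee |
|---|---|---|---|
| Austerity (Korattikara et al., 2014) | adaptive, up to $n$ | ✓ | under a normal approximation |
| Confidence sampler (Bardenet et al., 2014) | adaptive, up to $n$ | ✗ | set by the user |
| Minibatch Barker (Seita et al., 2017) | $k\gtrsim L^2$ | ✓ | $O(k^{-1/2})$ plus a deconvolution error |
| TunaMH (Zhang et al., 2020) | Poisson, mean $O(L^2+L)$ | ✗ | exact |
| PadéMH, $p$ moments | at most $k$, with $k\gtrsim L^2$ | ✓ | $O(L^p/k^{p-1})$, optimal |
| PadéMH, bounded increments | at most $k$, with $k\gtrsim L^2$ | ✓ | $(L/k)^{\Omega(k)}$, optimal |

Existing tests fall into two groups. Exact tests such as TunaMH use known bounds on all increments and draw a batch of random size. Zhang et al. (2020) showed that an expected batch size of order $L^2+L$ is optimal for such tests. Approximate tests imitate the Metropolis or Barker rule. The test of Seita et al. (2017) uses a batch of order $L^2$, but its guarantee contains a Berry–Esseen term and the error of a numerical deconvolution. Bardenet et al. (2017) showed by example that tests based on a normal approximation can fail when the increments have heavy tails. To our knowledge, the best accuracy at a given batch size has not been determined. This leaves the following question.

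- *How accurate can an MH test be if it reads at most $k$ data points per step, and can one test attain this accuracy without knowing the tails of the increments?*

**Our contributions.** We answer both parts of the question.

- We propose PadéMH. It replaces the exponential by its Padé approximant and evaluates the numerator as a product of independently sampled factors. A cyclic selection procedure turns this product into a valid probability using a fixed number of reads. The ratio of the forward and reverse acceptance probabilities has an exact closed form.

- We bound the error of PadéMH by the mean excess of the increments over $k/20$, plus $(5L/k)^k$. We show that both terms are unavoidable for all adaptive tests, and that $k\gtrsim L^2$ is necessary. For every tail class, PadéMH with $240k$ reads has at most five times the error of the best test with $k$ reads designed for that class. We also obtain the optimal bias of the chain under moment conditions.

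- For bounded increments and $k\gtrsim L^2\log(2+L)$, we show that the optimal error is $(\Theta(L/k))^{2k+1}$, and we find its leading constant for small $L$. We also show that an exact test with a fixed cap exists if and only if it may read half of the data.

### 1.1 Related Work

**Minibatch MH:** The penalty method of Ceperley and Dewing (1999) is exact when the noise is Gaussian with known variance. Maclaurin and Adams (2014), Cornish et al. (2019) and Prado et al. (2024) give exact methods based on likelihood bounds. Quiroz et al. (2019) store the subsample in the state of the chain. One can impose a cap on TunaMH by rejecting whenever its batch exceeds $k$. For known bounds $|a_i|\le L$, the Poisson tail then gives an error guarantee of $e^{-\Theta(k)}$ when $k$ is a large constant multiple of $L^2$, and of order $L^{k+1}$ as $L\to0$. The optimal errors in these two regimes turn out to be $e^{-\Theta(k\log k)}$ and of order $L^{2k+1}$.

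**Limits of approximate sampling:** Johndrow et al. (2020) limit the total speedup available from subsampling. Chen et al. (2026) study log-concave sampling with stochastic queries. They show that light tails allow a total cost polylogarithmic in the accuracy, while bounded variance forces a polynomial cost. The tail term in our bounds is an analogue of this phenomenon for a single acceptance test. Standard perturbation bounds divide the one-step error by a mixing rate (Alquier et al., 2016; Negrea and Rosenthal, 2021). Our errors are multiplicative, so we only lose the square root of the spectral gap. The argument is a $\chi^2$ energy estimate of the kind used for Langevin dynamics by Lee et al. (2022).

**Techniques:** Cancelling an intractable factor against the normalizer of an auxiliary variable is the mechanism of the exchange algorithm (Murray et al., 2006) and of TunaMH. Evaluating a polynomial of an average by multiplying independently sampled factors is standard. It appears, for example, in the Neumann series estimators of Ghadimi and Wang (2018) and, with a freshly sampled client for each factor, of Huang et al. (2023). Our lower bounds use the symmetrization of Minsky and Papert (1969). The sharp constant uses the method of Newman (1979) and Braess (1984) for rational approximation of the exponential.

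## 2 Definitions and Assumptions

An *instance* consists of a state space, a positive prior density $\pi_0$, a proposal density $q$ with symmetric support, and functions $\ell_1,\dots,\ell_n$. Reversing a move changes $(a,b)$ in (1) to $(-a,-b)$.

**Definition 1.** A *$k$-test* is a randomized procedure that receives a move $(\theta,\theta')$, adaptively reads at most $k$ of the functions $\ell_i$, and accepts or rejects. It knows $\pi_0$ and $q$, and it keeps no memory between steps. Its acceptance probability is denoted by $\alpha(\theta,\theta')$.

**Definition 2.** A test is *efficient* on an instance if $\alpha\ge\frac12\alpha_{\rm MH}$ on every proposed move. Its *defect* on a move is

$$\Big|\log\frac{\alpha(\theta,\theta')}{\alpha(\theta',\theta)}-\Delta-b\Big|.$$

Zero defect is detailed balance. The efficiency requirement excludes tests that gain accuracy by rarely moving.

**Assumption 1 (Tail class).** Every proposed move has $a\in\mathcal A$, where $\mathcal A\subset\mathbb R^n$ is invariant under permutations of the coordinates. Moreover, if $a\in\mathcal A$ and $|a_i'|\le|a_i|$ for all $i$, then $a'\in\mathcal A$.

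**Assumption 2 (Scale).** $[-L,L]^n\subset\mathcal A\subset\{a:\frac1n\sum_i a_i^2\le L^2\}$.

**Assumption 3 (Spectral gap).** The MH kernel $P_{\rm MH}$ satisfies $\langle f,(I-P_{\rm MH})f\rangle_\pi\ge\gamma\operatorname{Var}_\pi f$ for all $f\in L^2(\pi)$, where $0<\gamma\le1/4$.

The *tail profile* of the class is

$$T(\tau)=\sup_{a\in\mathcal A}\frac1n\sum_{i=1}^n(|a_i|-\tau)_+.$$

The main examples are the cube $[-L,L]^n$ and the classes $\mathcal A_\psi=\{a:\frac1n\sum_i\psi(|a_i|/L)\le1\}$, where $\psi(x)$ is

$$x^p\ \ (p\ge2),\qquad \frac{\cosh x-1}{\cosh1-1},\qquad\text{or}\qquad\frac{e^{x^2}-1}{e-1}.\tag{2}$$

These describe increments with $p$ moments, subexponential increments and subgaussian increments, respectively.

Let $K$ be the lazy chain that stays in place with probability $1/2$ and otherwise proposes a move and applies the test. Its *bias* is $\limsup_{N\to\infty}\|\pi K^N-\pi\|_{\rm TV}$.

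**Definition 3.** Consider the $k$-tests that are efficient on all instances satisfying Assumption 1. They may depend on $\mathcal A$. Let $\delta^*(k)$ be the infimum of their worst-case defect. Let $\mathcal B^*(k,\gamma)$ be the infimum of their worst-case bias over the instances that also satisfy Assumption 3.

## 3 Algorithms

Detailed balance holds when $\alpha$ equals $e^{(\Delta+b)/2}$ times a quantity that is unchanged by reversing the move. It is therefore enough to find a polynomial $P$ with $P(\Delta)/P(-\Delta)\approx e^\Delta$. The polynomial itself need not be close to $e^{\Delta/2}$. We use the numerator of the diagonal Padé approximant,

$$P_m(z)=\sum_{j=0}^m\frac{(2m-j)!\,m!}{(2m)!\,j!\,(m-j)!}\,z^j=\prod_{l=1}^m(1+y_lz),$$

where the complex numbers $y_l$ are computed once. The following properties are essentially classical (see Grosswald, 1978), and we include a proof in Appendix A.

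**Lemma 1.** *For every $m\ge1$, we have $\sum_l y_l=1/2$ and $|y_l|\le1/(m+1)$. For complex $|z|\le m/2$, put $\log P_m(z)=\sum_l\log(1+y_lz)$ and $\rho_m(z)=z-\log P_m(z)+\log P_m(-z)$. Then*

$$\Big|\log P_m(z)-\frac z2\Big|\le\frac{|z|^2}m,\qquad \rho_m'(z)=\prod_{l=1}^m\frac{-y_l^2z^2}{1-y_l^2z^2},\qquad|\rho_m(z)|\le\Big(\frac{2|z|}m\Big)^{2m+1}.$$

Two obstacles stand between this lemma and a test. First, $P_m(\Delta)$ must be estimated without bias from few increments. Second, the estimate can be much larger than one, and cutting it off at one would destroy the identity we need. The next two subsections treat these in turn.

### 3.1 Independent Products for the Padé Numerator

Fix an integer $r\ge1$ and an odd integer $t\ge3$, and let $m=r(t-1)$. Since $m$ is even, the number of real $y_l$ is even. We can therefore split the $y_l$ into $r$ groups $(y_{g,1},\dots,y_{g,t-1})$, each closed under complex conjugation. The sums $U_g=\sum_l y_{g,l}$ are real and satisfy

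$$|U_g|\le1/r,\qquad\sum_{g=1}^rU_g=1/2.\tag{3}$$

Let $X$ be a uniformly sampled increment, clipped to $[-r/4,r/4]$, and let $\bar\Delta=\mathbb EX$. For independent copies $x_l$ of $X$, the product $\prod_l(1+y_{g,l}x_l)$ has mean $\prod_l(1+y_{g,l}\bar\Delta)$. This mean is real, so we may take the real part of the product. Multiplying the means over all groups gives $P_m(\bar\Delta)$.

### 3.2 Cyclic Selection Procedure

Each group reads one more increment than its product needs. The extra increment receives the weight

$$w_g(x)=1-U_gx-3x^2/r^2.$$

We let each of the $t$ increments play the extra role in turn. In the sum over these cyclic shifts, the linear term of $w_g$ cancels the linear term of the product, and the quadratic term of $w_g$ dominates the remainder. The weighted products can thus be used as probabilities.

> **Algorithm 1: Cyclic Selection for group $g$**
>
> 1. Draw independent copies $x_0,\dots,x_{t-1}$ of $X$.
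> 2. For $s=0,\dots,t-1$, with indices modulo $t$, compute
> $$F_s=\operatorname{Re}\prod_{l=1}^{t-1}(1+y_{g,l}x_{s+l}),\qquad\lambda_s=\frac{F_s\,w_g(x_s)}t.$$
> 3. Return $x_s$ with probability $\lambda_s$. With the remaining probability, return *fail*.

### 3.3 Entire Procedure

The selected increments act as auxiliary variables. A final MH step makes their weights symmetric under reversal of the move.

> **Algorithm 2: PadéMH**
>
> **Input:** a move $(\theta,\theta')$, its offset $b$, and the parameters $r,t$.
>
> 1. For $g=1,\dots,r$, independently run Algorithm 1 and call its output $\xi_g$.
> 2. If any group fails, reject.
> 3. Otherwise, accept with probability $\min\big\{1,\ e^b\prod_{g=1}^r w_g(-\xi_g)/w_g(\xi_g)\big\}$.

The test reads at most $rt$ data points and uses $O(rt^2)$ arithmetic operations. For a budget $k$, the *default parameters* are $t=3$ and $r=\lfloor k/3\rfloor$. They do not depend on $L$ or $\mathcal A$.

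## 4 Main Results

The first three propositions hold for every move and need none of the assumptions. We write $V=\frac1n\sum_ia_i^2$. The first shows that the selection procedure is well defined and gives its output law.

**Proposition 1.** *The weight $w_g$ is positive on $[-r/4,r/4]$. In Algorithm 1, $\lambda_s\ge0$ and $\sum_s\lambda_s\le1$. For every function $\varphi$,*

$$\mathbb E\big[\varphi(\xi_g);\ \text{group }g\text{ does not fail}\big]=\prod_{l=1}^{t-1}(1+y_{g,l}\bar\Delta)\cdot\mathbb E[w_g(X)\varphi(X)].$$

The next two control the defect and the acceptance probability.

**Proposition 2.** *PadéMH satisfies*

$$\frac{\alpha(\theta,\theta')}{\alpha(\theta',\theta)}=e^b\,\frac{P_m(\bar\Delta)}{P_m(-\bar\Delta)}.$$

*Its defect is at most $\frac1n\sum_i(|a_i|-r/4)_++(2\sqrt V/m)^{2m+1}$.*

**Proposition 3.** *PadéMH satisfies $\alpha\ge\alpha_{\rm MH}\exp(-\sqrt{V/r}-9V/r)$. In particular, $\alpha\ge\frac12\alpha_{\rm MH}$ if $r\ge20V$.*

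These propositions give the following guarantee for the chain.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $k\ge\max\{4,100L^2\}$. With the default parameters, PadéMH is an efficient $k$-test with defect at most*

$$\delta_k=T(k/20)+(5L/k)^k.$$

*Under Assumption 3, its bias is at most $10\delta_k/\sqrt\gamma$. If also $\delta_k^2\le\gamma/100$, then for every initial law $\mu$ and every $N\ge0$,*

$$\chi^2(\mu K^N\,\|\,\pi)\le\Big(1-\frac\gamma{16}\Big)^N\chi^2(\mu\,\|\,\pi)+\frac{54\,\delta_k^2}\gamma.$$

Both terms of $\delta_k$ are necessary, and so is a batch size of order $L^2$.

**Theorem 2.** *Suppose that $\mathcal A$ satisfies Assumptions 1 and 2.*

*(a) If $k\ge L^2$, then*

$$\delta^*(k)\ge\frac{T(12k)}4,\qquad\mathcal B^*(k,\gamma)\ge\frac1{480}\min\Big\{1,\frac{T(600k)}{\sqrt\gamma}\Big\}.$$

*(b) If $k\ge L$ and $n\ge2k+1$, then*

$$\delta^*(k)\ge\Big(\frac L{120k}\Big)^{2k+1},\qquad\mathcal B^*(k,\gamma)\ge\Big(\frac L{480k}\Big)^{2k+1}.$$

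*(c) If $k\le\min\{L^2/3600,\ n/80\}$, then $\delta^*(k)\ge1$ and $\mathcal B^*(k,\gamma)\ge1/7$.*

**Remark 1.** The proof of (a) only uses that the *expected* number of reads is at most $k$. Random batch sizes therefore cannot remove the tail term. The proof of (b) does not use efficiency and applies to every $k$-test with positive acceptance probabilities.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $k\ge L^2$ and $n\ge2k+1$, then PadéMH with budget $240k$ is efficient and has defect at most $5\delta^*(k)$.*

*For the remaining parts, let $\mathcal A=\mathcal A_\psi$, $k\ge\max\{4,100L^2\}$ and $n\ge\psi(1200k/L)$.*

*(b) For $\psi(x)=x^p$ and $k\ge p$, with constants depending only on $p$,*

$$\delta^*(k)=\Theta\Big(\frac{L^p}{k^{p-1}}\Big),\qquad\mathcal B^*(k,\gamma)=\Theta\Big(\min\Big\{1,\frac{L^p}{k^{p-1}\sqrt\gamma}\Big\}\Big).$$

*(c) For subexponential increments ($\beta=1$) and subgaussian increments ($\beta=2$),*

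$$\log\frac1{\delta^*(k)}=\Theta\Big(\min\Big\{\Big(\frac kL\Big)^\beta,\ k\log\frac kL\Big\}\Big).$$

*PadéMH with the default parameters attains the rates in (b) and (c).*

With three moments, the optimal defect is $(L^2/k)^{3/2}k^{-1/2}$. The Berry–Esseen order $k^{-1/2}$ is thus optimal at the smallest usable batch size. It is suboptimal when $k\gg L^2$ or when more moments exist.

For bounded increments we can be more precise.

**Theorem 3.** *Let $\mathcal A=[-L,L]^n$.*

*(a) Suppose that $n\ge2k+1$, and that $L\le1/4$ or $k\ge300L^2\log(2+L)$. Then*

$$\Big(\frac L{120k}\Big)^{2k+1}\le\delta^*(k)\le\Big(\frac{140L}k\Big)^{2k+1}.$$

*(b) If $L\le1/4$, then for every $k\ge1$,*

$$\Big|\frac{\delta^*(k)}{\Lambda_k}-1\Big|\le\frac{L^2}{2k}+\frac{(2k+1)^2}n,\qquad\text{where}\quad\Lambda_k=\frac{(k!)^2\,L^{2k+1}}{4^k\,(2k)!\,(2k+1)!}.$$

*(c) A $k$-test with positive acceptance probabilities and zero defect on all instances exists if and only if $k\ge n/2$.*

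For example, with one data point per step and large $n$, the optimal defect is $(1+O(L^2))L^3/48$. Each additional data point raises the order in $L$ by exactly two.

## 5 Conclusion

We determined the optimal error of minibatch MH tests for every tail class, up to a constant factor in the batch size, and showed that a single linear-time test attains it. Some finer questions remain. For bounded increments with $L^2\lesssim k\lesssim L^2\log L$, we determine the exponent only up to a constant factor. The dependence of the bias on $\gamma$ is shown to be optimal for the tail term only. Our lower bounds do not cover samplers that carry information about the data between steps. The numerical constants have not been optimized, and the test has not been evaluated empirically.

# Supplementary Materials

## A Supporting Lemmas

**Proof of Lemma 1.** Write $P=P_m=\sum_jc_jz^j$. Then $\sum_ly_l=c_1=1/2$. The recursion $(j+1)(2m-j)c_{j+1}=(m-j)c_j$ gives

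$$zP''=(2m+z)P'-mP.\tag{4}$$

The zeros of $P$ are nonzero. They are simple, because a double zero would force $P\equiv0$ by uniqueness for (4). Let $z_0$ be a zero of smallest modulus. Evaluating (4) at $z_0$ gives

$$2m+z_0=\frac{z_0P''(z_0)}{P'(z_0)}=2\sum_{z_l\ne z_0}\frac1{1-z_l/z_0},$$

where the sum runs over the other zeros. Each summand has real part at most $1/2$, since $|z_l/z_0|\ge1$. Hence $\operatorname{Re}z_0\le-(m+1)$, which proves $|y_l|\le1/(m+1)$.

For $|z|\le m/2$, the bound on $\log P$ follows from $|\log(1+u)-u|\le|u|^2$ for $|u|\le1/2$.

Let $Q(z)=P(-z)$ and $W=PQ-P'Q+PQ'$, so that $\rho_m'=W/(PQ)$. By (4), $zQ''=(2m-z)Q'+mQ$. Therefore

$$zW'=z(P'Q+PQ')-zP''Q+zPQ''=2mW.$$

So $W$ is a multiple of $z^{2m}$. Its leading coefficient is that of $PQ=\prod_l(1-y_l^2z^2)$, which gives the formula for $\rho_m'$. In particular $|\rho_m'(z)|\le(4|z|^2/(3m^2))^m$. Integrating from $\rho_m(0)=0$ gives the last bound. ∎

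**Lemma 2 (Minsky and Papert, 1969).** *Suppose a randomized procedure adaptively reads at most $k$ of $n$ input bits. Its acceptance probability, averaged over all inputs with $j$ ones, is a polynomial in $j$ of degree at most $k$.*

**Lemma 3.** *Let $0<h\le1$, and let $A,B$ be polynomials of degree at most $k$. Suppose that for $i=0,\dots,2k+1$, both are positive and $|\log(A(i)/B(i))-hi|\le\delta$. Then $\delta\ge\frac12(h/19)^{2k+1}$.*

**Proof.** Let $E$ be the shift $i\mapsto i+1$, let $\nabla=E-1$, and put $\varepsilon=e^\delta-1$ and $M=\max_{0\le i\le2k+1}B(i)$. The polynomial $R=(e^hE-1)^{k+1}B$ has degree at most $k$. Since $\nabla^{k+1}A=0$,

$$e^{hi}R(i)=\nabla^{k+1}\big(e^{hi}B(i)-A(i)\big).$$

For $0\le i\le k$, this gives $|R(i)|\le(1+e^h)^{k+1}\varepsilon M\le4^{k+1}\varepsilon M$. Hence $|\nabla^jR(0)|\le2^k4^{k+1}\varepsilon M$ for every $j\ge0$.

Write $e^hE-1=\eta+e^h\nabla$, where $\eta=e^h-1\ge h$. On polynomials of degree at most $k$ we have $\nabla^{k+1}=0$, so

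$$B=\sum_{j=0}^k(-1)^j\binom{k+j}je^{hj}\eta^{-k-1-j}\,\nabla^jR.$$

The binomial coefficients sum to $\binom{2k+1}k\le4^k$. Thus, for every $l\ge0$,

$$|\nabla^lB(0)|\le4^ke^kh^{-(2k+1)}\cdot2^k4^{k+1}\varepsilon M.$$

Newton's formula $B(i)=\sum_l\binom il\nabla^lB(0)$ gives $M\le2^{2k+1}\max_l|\nabla^lB(0)|$. Combining the two bounds yields

$$1\le8(128e)^kh^{-(2k+1)}\varepsilon\le(19/h)^{2k+1}\varepsilon.$$

The claim follows from $\log(1+x)\ge x/2$ on $[0,1]$. ∎

**Lemma 4.** *For each $\psi$ in (2), the class $\mathcal A_\psi$ has the properties in Assumptions 1 and 2, and $T(\tau)\le\tau/\psi(\tau/L)$. If $1\le\psi(2\tau/L)\le n$, then $T(\tau)\ge\tau/(2\psi(2\tau/L))$.*

**Proof.** In each case $x\mapsto\psi(\sqrt x)$ is increasing and convex, with $\psi(0)=0$ and $\psi(1)=1$. Monotonicity and Jensen's inequality give the first claim. Since $\psi(x)/x$ is increasing, every $|a_i|>\tau$ satisfies $|a_i|\le\tau\psi(|a_i|/L)/\psi(\tau/L)$. This gives the upper bound. For the lower bound, take $\lfloor n/\psi(2\tau/L)\rfloor$ entries equal to $2\tau$ and the rest equal to zero. ∎

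## B Proofs of the Propositions in Section 4

**Proof of Proposition 1.** By (3), $w_g\ge1-\frac14-\frac3{16}>0$ on $[-r/4,r/4]$. Let $\langle\cdot\rangle$ denote the average over $s\in\{0,\dots,t-1\}$, and put

$$\sigma_s=\frac1m\sum_{j\ne s}|x_j|\le\frac14,\qquad S=\frac{\langle x_s^2\rangle}{r^2}.$$

Since $m=r(t-1)$, Jensen's inequality gives $\langle\sigma_s^2\rangle\le S$.

Expand $F_s=1+A_s+R_s$, where $A_s=\sum_l\operatorname{Re}(y_{g,l})x_{s+l}$. By Lemma 1,

$$|A_s|\le\sigma_s,\qquad|R_s|\le e^{\sigma_s}-1-\sigma_s\le0.6\,\sigma_s^2.$$

Hence $|F_s-1|\le1.15\,\sigma_s$ and $F_s\ge0.7$, so $\lambda_s\ge0$.

Averaging over the cyclic shifts gives $\langle A_s\rangle=U_g\langle x_s\rangle$. The linear terms therefore cancel, and

$$\sum_s\lambda_s=\langle F_sw_g(x_s)\rangle=1+\langle R_s\rangle-U_g\langle(F_s-1)x_s\rangle-\frac3{r^2}\langle F_sx_s^2\rangle.$$

By (3) and Cauchy–Schwarz, this is at most $1+0.6S+1.15S-2.1S\le1$.

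Finally, $F_s$ is independent of $x_s$ and has mean $\prod_l(1+y_{g,l}\bar\Delta)$. Taking the expectation of $\sum_s\lambda_s\varphi(x_s)$ gives the stated law. ∎

**Proof of Proposition 2.** Let $X_1,\dots,X_r$ be independent copies of $X$. By Proposition 1 and the independence of the groups,

$$\alpha(\theta,\theta')=P_m(\bar\Delta)\,G,\qquad G=\mathbb E\min\Big\{\prod_gw_g(X_g),\ e^b\prod_gw_g(-X_g)\Big\}.\tag{5}$$

Reversing the move replaces $(X_g,b)$ by $(-X_g,-b)$. This replaces $G$ by $e^{-b}G$, which proves the identity.

The defect is thus at most $|\Delta-\bar\Delta|+|\rho_m(\bar\Delta)|$. The first term is at most $\frac1n\sum_i(|a_i|-r/4)_+$. Lemma 1 bounds the second, because $|\bar\Delta|\le r/4\le m/2$ and $|\bar\Delta|\le\sqrt V$. ∎

**Proof of Proposition 3.** For $|x|\le r/4$, the number $v=U_gx+3x^2/r^2$ satisfies $|v|\le7|x|/(4r)<1/2$. Hence

$$\log w_g(x)\ge-v-v^2\ge-U_gx-7x^2/r^2.$$

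Let $Z=\sum_gU_gX_g$. By (3), $\mathbb EZ=\bar\Delta/2$ and $\operatorname{Var}Z\le V/r$. Apply Jensen's inequality in (5), and use $\min\{-Z,b+Z\}=b/2-|Z+b/2|$. This gives

$$\log G\ge\frac b2-\mathbb E\Big|Z+\frac b2\Big|-\frac{7V}r\ge\frac b2-\frac{|\bar\Delta+b|}2-\sqrt{\frac Vr}-\frac{7V}r.$$

Lemma 1 gives $\log P_m(\bar\Delta)\ge\bar\Delta/2-V/r$. Adding the two bounds yields

$$\log\alpha\ge\min\{0,\bar\Delta+b\}-\sqrt{V/r}-8V/r.$$

Since $(|x|-r/4)_+\le x^2/r$, we have $|\Delta-\bar\Delta|\le V/r$, and the first claim follows. The second follows from $20^{-1/2}+9/20<\log2$. ∎

## C Convergence Proofs

**Lemma 5.** *Suppose that Assumption 3 holds and that an efficient test has defect at most $\delta$, where $\delta^2\le\gamma/100$. Then*

$$\chi^2(\mu K^N\,\|\,\pi)\le(1-\gamma/16)^N\chi^2(\mu\,\|\,\pi)+54\delta^2/\gamma.$$

**Proof.** Norms and inner products are those of $L^2(\pi)$. Put $\varepsilon=e^\delta-1\le1.06\delta$ and

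$$\alpha^\circ(\theta,\theta')=\min\{\alpha(\theta,\theta'),\ e^{\Delta+b}\alpha(\theta',\theta)\}.$$

Then $\frac12\alpha_{\rm MH}\le\alpha^\circ\le\alpha\le(1+\varepsilon)\alpha^\circ$. The measure $J$ with density $\pi(\theta)q(\theta,\theta')\alpha^\circ(\theta,\theta')$ is symmetric. Its Dirichlet form $\mathcal E(g)=\frac12\int(g(\theta')-g(\theta))^2\,dJ$ satisfies

$$\frac\gamma2\operatorname{Var}g\le\mathcal E(g)\le2\|g\|^2.$$

Let $K^\circ$ be the lazy kernel with acceptance probability $\alpha^\circ$. It is self-adjoint with spectrum in $[0,1]$, and $\langle g,(I-K^\circ)g\rangle=\mathcal E(g)/2$. It follows that

$$\|K^\circ g\|^2\le\|g\|^2-\mathcal E(g)/2,\qquad\mathcal E(K^\circ g)\le\mathcal E(g).$$

Suppose the current law has density $f\in L^2(\pi)$ with respect to $\pi$. After one step of $K$, its density is $f^+=K^\circ f+u/2$, where $u$ is defined by

$$\langle u,g\rangle=\int f(\theta)\big(g(\theta')-g(\theta)\big)\Big(\frac\alpha{\alpha^\circ}-1\Big)dJ.$$

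Cauchy–Schwarz gives $|\langle u,g\rangle|\le\varepsilon\|f\|\sqrt{2\mathcal E(g)}$. In particular $\|u\|\le2\varepsilon\|f\|$. With $g=f-1$, we obtain

$$
\begin{aligned}
\|f^+-1\|^2&=\|K^\circ g\|^2+\langle u,K^\circ g\rangle+\tfrac14\|u\|^2\\
&\le\|g\|^2-\tfrac12\mathcal E(g)+\varepsilon\|f\|\sqrt{2\mathcal E(g)}+\varepsilon^2\|f\|^2\\
&\le\|g\|^2-\tfrac14\mathcal E(g)+3\varepsilon^2(1+\|g\|^2).
\end{aligned}
$$

Since $\mathcal E(g)\ge\gamma\|g\|^2/2$ and $3\varepsilon^2\le\gamma/16$, the last line is at most $(1-\gamma/16)\|g\|^2+3\varepsilon^2$. Iterating and using $48\varepsilon^2\le54\delta^2$ proves the lemma. ∎

**Proof of Theorem 1.** The default parameters satisfy $r\ge k/5\ge20L^2$, $m=2r$ and $2m+1\ge k$. Every move has $V\le L^2$, so the test is efficient by Proposition 3. Since $2L/m\le5L/k\le1$, Proposition 2 bounds the defect by $\delta_k$.

If $\delta_k^2\le\gamma/100$, Lemma 5 gives the convergence bound. The bias bound then follows by taking $\mu=\pi$ and using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. If $\delta_k^2>\gamma/100$, the bias bound exceeds one and holds trivially. ∎

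## D Lower Bound and Optimality Proofs

We use two families of instances. Both have a uniform prior, a symmetric proposal and $\ell_i(\theta)=a_i\theta/n$ for some $a\in\mathcal A$. Thus $b=0$, and reading $\ell_i$ is the same as reading $a_i$.

- The *two-state instance* has state space $\{0,1\}$ and always proposes the other state. Its MH spectral gap is at least one. We write $\alpha_+(a)$ and $\alpha_-(a)$ for the acceptance probabilities of $0\to1$ and $1\to0$. The stationary odds of state $1$ under the test are $\alpha_+(a)/\alpha_-(a)$.
- The *path instance* has state space $\{0,\dots,D\}$. It proposes each neighbor with probability $1/2$, and stays in place if that neighbor does not exist.

**Proof of Theorem 2(a).** Fix $\tau\ge12k$ and $u\in\mathcal A$, and let $a_i=|u_i|\mathbf 1\{|u_i|>\tau\}$. Then $a\in\mathcal A$. Let $\Delta$ be its mean and $\omega$ its fraction of nonzero entries. We may assume $\Delta>0$. We have

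$$\frac1n\sum_i(|u_i|-\tau)_+\le\Delta\le\frac{L^2}\tau\le\frac1{12},\qquad\omega\le\frac\Delta\tau.\tag{6}$$

Let $a^\sigma$ be a uniformly random permutation of $a$. Run the test on the data $0$ and on $a^\sigma$ with the same random bits. The runs agree unless the run on $0$ reads a position at which $a^\sigma$ is nonzero. Hence, for any fixed move,

$$\mathbb E_\sigma|\alpha(a^\sigma)-\alpha(0)|\le k\omega.\tag{7}$$

*Defect.* Take $\tau=12k$ and the two-state instance, and suppose that the worst-case defect is $\delta$. Then

$$\mathbb E_\sigma\alpha_+(a^\sigma)\ge e^{\Delta-\delta}\,\mathbb E_\sigma\alpha_-(a^\sigma),\qquad\alpha_+(0)\le e^\delta\alpha_-(0).$$

Efficiency gives $\alpha_\pm(0)\ge1/2$. By (6) and (7),

$$e^{\Delta-2\delta}\le\frac{1+2k\omega}{1-2k\omega}\le e^{6k\omega}\le e^{\Delta/2}.$$

So $\delta\ge\Delta/4$. Taking the supremum over $u$ proves the first bound.

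*Bias.* Take $\tau=600k$ and the path instance with $D=\lfloor\min\{1/\Delta,\ 1/(2\sqrt\gamma)\}\rfloor\ge1$. Let $\nu_z(\theta)\propto e^{z\theta}$. The targets for the data $0$ and $a^\sigma$ are $\nu_0$ and $\nu_\Delta$.

The MH gap for $\nu_0$ is $1-\cos\frac\pi{D+1}\ge D^{-2}$. For $0\le z\le\Delta$, the masses of $\nu_z$ differ by a factor of at most $e$. Comparing Dirichlet forms and variances shows that the gap for $\nu_z$ is at least $1/(eD^2)\ge\gamma$. All these instances therefore satisfy Assumption 3. Moreover,

$$\frac d{dz}\mathbb E_{\nu_z}\theta=\operatorname{Var}_{\nu_z}\theta\ge\frac{D^2}{12e},\qquad\text{so}\qquad\|\nu_\Delta-\nu_0\|_{\rm TV}\ge\frac{D\Delta}{33}.$$

By efficiency, all acceptance probabilities are at least $e^{-\Delta}/2\ge1/4$. Summing (7) over the $2D$ directed edges, we find a permutation $\sigma$ with

$$\sum_{\text{edges}}|\log\alpha(a^\sigma)-\log\alpha(0)|\le8Dk\omega\le\frac{D\Delta}{75}.$$

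A stationary law $\tilde\nu$ of the test satisfies $\tilde\nu(\theta+1)/\tilde\nu(\theta)=\alpha(\theta,\theta+1)/\alpha(\theta+1,\theta)$. The log ratio of the stationary laws for $a^\sigma$ and $0$ thus has oscillation at most $D\Delta/75$. Their total variation distance is at most the same amount. By the triangle inequality, one of the two instances has bias at least

$$\frac12\Big(\frac1{33}-\frac1{75}\Big)D\Delta\ge\frac{D\Delta}{120}\ge\frac1{480}\min\Big\{1,\frac\Delta{\sqrt\gamma}\Big\}.$$

Taking the supremum over $u$ proves the second bound. ∎

**Proof of Theorem 2(b).** Consider two-state instances with $a\in\{-L,L\}^n$, and let $\delta$ be the largest defect among them. Data with $j$ positive entries have mean $z_j=L(2j/n-1)$. Average the inequalities

$$e^{z_j-\delta}\alpha_-(a)\le\alpha_+(a)\le e^{z_j+\delta}\alpha_-(a)$$

over these data. Lemma 2 gives polynomials $A,B$ of degree at most $k$, positive at every $z_j$, such that

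$$\Big|\log\frac{A(z_j)}{B(z_j)}-z_j\Big|\le\delta,\qquad j=0,\dots,n.\tag{8}$$

Restrict to $j=i\lfloor n/(2k+1)\rfloor$ for $i=0,\dots,2k+1$. The corresponding points are $-L+hi$, where

$$\frac L{3k}\le h\le\frac{2L}{2k+1}\le1.$$

Lemma 3, applied to $e^LA(-L+hi)$ and $B(-L+hi)$, gives

$$\delta\ge\frac12\Big(\frac L{57k}\Big)^{2k+1}\ge\delta_0:=\Big(\frac L{120k}\Big)^{2k+1}.$$

On an instance attaining $\delta$, the stationary log odds differ from the target log odds $\Delta\in[-L,L]$ by at least $\delta_0$, and $\delta_0\le1$. The logistic function has derivative at least $e^{-L-1}/4\ge4^{-(2k+1)}$ on $[-L-1,L+1]$. The bias is therefore at least $4^{-(2k+1)}\delta_0$. ∎

**Proof of Theorem 2(c).** Consider two-state instances with $a\in\{-L,L\}^n$. Let

$$j_0=\lfloor n/2\rfloor,\qquad H=\Big\lceil\frac n{40\sqrt k}\Big\rceil+1\le\frac n{20\sqrt k}.$$

Let $\mathbb P_0$ and $\mathbb P_1$ be uniform over the data with $j_0$ and $j_0+H$ positive entries. Under either law, successive distinct reads are draws without replacement.

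Given fewer than $k$ earlier reads, the next entry is positive with probability in $[1/4,3/4]$ under $\mathbb P_0$. Under $\mathbb P_1$ this probability differs by at most $2H/n$. The chain rule bounds the Kullback–Leibler divergence between the transcripts by $\frac{16}3k(2H/n)^2\le0.055$. By Pinsker's inequality, their total variation distance is less than $1/4$.

Under $\mathbb P_0$ we have $\Delta\le0$, so efficiency gives $\alpha_-\ge1/2$. Hence some data in the support of $\mathbb P_1$ have $\alpha_-\ge1/4$, and so $\alpha_+/\alpha_-\le4$. These data have $\Delta\ge L/(20\sqrt k)\ge3$. Their defect is at least $3-\log4>1$, and their bias is at least $(1+e^{-3})^{-1}-4/5>1/7$. ∎

**Proof of Corollary 1.** (a) Since $L\le k$, Theorems 1 and 2 give

$$\delta_{240k}=T(12k)+\Big(\frac L{48k}\Big)^{240k}\le T(12k)+\Big(\frac L{120k}\Big)^{2k+1}\le5\delta^*(k).$$

For the other parts, put $x=k/L\ge10\sqrt k\ge20$. Then $n\ge\psi(1200x)\ge(1200x)^2\ge2k+1$.

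(b) By Lemma 4, $T(k/20)=O(L^p/k^{p-1})$, and both $T(12k)$ and $T(600k)$ are $\Omega(L^p/k^{p-1})$. Also $(5/x)^k\le(5/x)^p\le5^pL^p/k^{p-1}$. Now apply Theorems 1 and 2(a).

(c) Let $c,C$ denote positive absolute constants. Assumption 2 gives $T(k/20)\le5L^2/k\le1/20$. Lemma 4 and $k\le x^2$ give $T(k/20)\le Cx^2e^{-(x/20)^\beta}$. Together these imply $T(k/20)\le\frac12e^{-cx^\beta}$. Since $x\ge20$, we also have $(5/x)^k\le\frac12e^{-ck\log x}$. Theorem 1 now gives the upper bound on $\delta^*(k)$.

In the other direction, Lemma 4 and Theorem 2(a) give $\delta^*(k)\ge e^{-Cx^\beta}$, and Theorem 2(b) gives $\delta^*(k)\ge e^{-Ck\log x}$. ∎

**Proof of Theorem 3.** We prove (b) first, since (a) uses the test constructed there.

*Part (b), upper bound.* Take $m=k$ in Lemma 1 and define

$$\tilde y_l=\frac{y_l}{1+y_l^2L^2/4},\qquad\tilde P(z)=\prod_{l=1}^k(1+\tilde y_lz).$$

Since $|y_l|\le1/(k+1)$, we have $|\tilde y_l|\le1/k$. For $z=L\cos\phi$ and $\zeta=\frac L2e^{i\phi}$, the identity $(1+y\zeta)(1+y\bar\zeta)=1+yz+y^2L^2/4$ gives

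$$\tilde P(z)=\frac{|P_k(\zeta)|^2}{|P_k(iL/2)|^2}>0.$$

By Lemma 1, $\log\tilde P(z)\ge z/2-L^2/k$, and

$$z-\log\frac{\tilde P(z)}{\tilde P(-z)}=2\operatorname{Re}\rho_k(\zeta).\tag{9}$$

We have $\prod_ly_l=k!/(2k)!$. For $|v|\le L/2$, we also have

$$\Big|\prod_l(1-y_l^2v^2)^{-1}-1\Big|\le\Big(1-\frac{L^2}{4k^2}\Big)^{-k}-1\le\frac{L^2}{2k}.$$

Integrating the formula for $\rho_k'$ along the segment from $0$ to $\zeta$ therefore gives

$$\big|2\operatorname{Re}\rho_k(\zeta)-(-1)^k\Lambda_k\cos((2k+1)\phi)\big|\le\frac{L^2}{2k}\Lambda_k.\tag{10}$$

The test draws $k$ independent uniform increments $x_l$ and computes $F=\operatorname{Re}\prod_l(1+\tilde y_lx_l)$. Since $|F-1|\le e^L-1<1$, it can accept with probability $e^{-L}F\min\{1,e^b\}$. Then

$$\alpha=e^{-L}\tilde P(\Delta)\min\{1,e^b\}\ge e^{-3L/2-L^2}\alpha_{\rm MH}\ge\tfrac12\alpha_{\rm MH}.$$

Its defect is the absolute value of (9) at $z=\Delta$. By (10), this is at most $(1+L^2/(2k))\Lambda_k$.

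*Part (b), lower bound.* Let $\eta=L^2/(2k)+(2k+1)^2/n$. We may assume $\eta<1$. As a function of $z/L$, the term $\cos((2k+1)\phi)$ is the Chebyshev polynomial of degree $2k+1$. It alternates between $1$ and $-1$ at $2k+2$ points, and its derivative is at most $(2k+1)^2$ in absolute value.

Round these points to the nearest grid points $z_j=L(2j/n-1)$. By (10), the expression (9) alternates in sign at the rounded points, with absolute value at least $(1-\eta)\Lambda_k$.

Suppose a test has defect less than $(1-\eta)\Lambda_k$, and let $A,B$ be as in (8). Then $\log(A(z)/B(z))-\log(\tilde P(z)/\tilde P(-z))$ strictly alternates in sign at the same $2k+2$ points. So does $A(z)\tilde P(-z)-B(z)\tilde P(z)$. This is impossible for a polynomial of degree at most $2k$.

*Part (a).* The lower bound is Theorem 2(b). If $L\le1/4$, the test above has defect at most $2(L/k)^{2k+1}$, by (9) and Lemma 1.

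Suppose $L>1/4$. Take $r=\lceil20L^2\rceil\le36L^2$, so that $k\ge216L^2\ge6r$. Let $t$ be the largest odd integer not exceeding $k/r$. Then $m=r(t-1)\ge k-3r\ge k/2$. PadéMH with these parameters is efficient by Proposition 3. No clipping occurs, because $L\le r/4$. Proposition 2 bounds the defect by

$$\Big(\frac{4L}k\Big)^{2k+1}\Big(\frac k{4L}\Big)^{6r}.$$

Since $(\log u)/u$ is decreasing for $u\ge216$,

$$6r\log\frac k{4L}\le216L^2\Big(\log\frac k{L^2}+\log(2+L)\Big)\le k\log216+k\le7k.$$

The upper bound follows from $4e^{7/2}\le140$.

*Part (c).* If $n\ge2k+1$, apply the proof of Theorem 2(b) with $\min\{L,1\}$ in place of $L$. It shows that every test with positive acceptance probabilities has a positive defect.

If $k\ge n/2$, choose $I$ uniformly among the subsets of $\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$. Accept with probability

$$\min\{1,e^b\}\exp\Big(-L+\frac1n\sum_{i\in I}a_i\Big).$$

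The set $I$ and its complement have the same law. Hence

$$\mathbb E\exp\Big(-\frac1n\sum_{i\in I}a_i\Big)=e^{-\Delta}\,\mathbb E\exp\Big(\frac1n\sum_{i\in I}a_i\Big),$$

and the ratio of the forward and reverse acceptance probabilities is exactly $e^{\Delta+b}$. ∎
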